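\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\ex}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\sP}{\#{\rm P}}

\newtheorem{theorem}{\large Theorem}
\newtheorem{proposition}[theorem]{\large Proposition}
\newtheorem{corollary}[theorem]{\large Corollary}

\begin{document}
\title{The optimal rule in Robbins' problem\\ is \#P-hard to compute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In Robbins' problem one of $n$ sequentially observed uniform variables is to be chosen so that its expected {\it rank} is least. We show that evaluating the optimal rule on a given rational sample is \#P-hard. The difficulty extends to rules that are very nearly optimal. Unless ${\rm P}^{\sP}={\rm BPP}$, no randomised polynomial-time rule comes within $\exp(-n^\alpha)$ of the least expected rank for all large $n$, whatever $\alpha>0$. Under the randomised exponential time hypothesis the same is true of $\exp(-(\log n)^{4+\alpha})$. The proof rests on a comparison with the problem of minimising the {\it value} of the chosen variable.
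\end{abstract}

\paragraph{1.} Suppose that independent uniform $[0,1]$ variables $X_1,\dots,X_n$ are revealed one at a time, and that one of them must be accepted at the moment it appears. Accepting $X_j$ costs its rank $R_j=1+\#\{i\leq n:X_i<X_j\}$. Robbins' problem \cite{BrSurv} is to find a stopping rule $\tau_n$ which attains $v_n=\min_\tau\ex R_\tau$. The numbers $v_n$ increase to a finite limit $v$ \cite{Assaf,BF93}, about which much has been learned recently. Gnedin and Carreira \cite{GnCa} obtained $v>2.2202$, and Grau Ribas and S\'anchez Gal\'an \cite{GrSa} gave a computer-assisted proof of $2.303<v<2.3083$.

The rule itself has been worked out only for $n\leq 4$ \cite{DeSw}; see \cite{Brice,GoMa} for numerical approximations. Bruss and Ferguson suggested in \cite{BF93} that it is intractable. They proved in \cite{BF96} that it depends on the whole history, and Gnedin \cite{GnRank} established such dependence in the Poisson limit. Gnedin and Iksanov \cite{GnIks}, who showed that $n\,\ex X_{\tau_n}$ is bounded, point to the complexity of $\tau_n$ as a principal obstacle, in contrast with the easy problem of minimising $\ex X_\tau$. Dependence on the whole history, however, does not exclude a short description: consider a rule that compares $X_j$ with the mean of its predecessors. In this note we prove intractability in the sense of complexity theory.

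By a {\it polynomial-time rule} $(\sigma_n)$ we mean a randomised Turing machine which is given $n$, reads binary digits of the observations revealed so far, and makes all its decisions in $n^{O(1)}$ steps. Its {\it regret} is $\rho_n=\ex R_{\sigma_n}-v_n$. Recall that counting the satisfying assignments of a 3-CNF formula is complete for the class \#P \cite{Valiant}. The equality ${\rm P}^{\sP}={\rm BPP}$ would mean that this count, and hence every problem in NP, has a randomised polynomial-time algorithm. The randomised exponential time hypothesis asserts that, for some $a>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas in $k$ variables in time $O(2^{ak})$.

\begin{theorem}\label{main}
{\rm (i)} Computing $\tau_n(x_1,\dots,x_n)$ from a list of distinct rationals in $(0,1)$, written in binary, is {\rm \#P}-hard under polynomial-time Turing reductions. Here $\tau_n$ is the backward induction rule, with ties between stopping and continuing resolved in any way.

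{\rm (ii)} If a polynomial-time rule has $\rho_n\leq\exp(-n^\alpha)$ for some $\alpha>0$ and all large $n$, then ${\rm P}^{\sP}={\rm BPP}$. If the rule may also consult an arbitrary table of $n^{O(1)}$ bits depending on $n$, the conclusion is ${\rm P}^{\sP}\subset{\rm P/poly}$.

{\rm (iii)} Under the randomised exponential time hypothesis, for every polynomial-time rule there is a constant $C$ such that
$$\rho_n\geq\exp(-C(\log n)^4)\quad\text{for infinitely many } n.$$
\end{theorem}

\noindent
Thus, unless ${\rm P}={\rm P}^{\sP}$, the optimal rule has no description that can be evaluated in polynomial time. By contrast, the problem of minimising $\ex X_\tau$ \cite{Moser} and the expected rank problem in which only relative ranks are seen \cite{CMRS} are solved by scalar recursions. Some complexity assumption is needed, as Proposition \ref{space} will show, but the construction also gives an unconditional statement about the stopping boundary (Corollary \ref{arcs}). The hard decisions occur late and on rare histories. We make no claim about the cost of computing $v_n$ or $v$, about the Poisson form of the problem, or about regret of order a fixed power of $1/n$.

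The idea is to insert a few clusters of points into an otherwise ordinary history. The clusters hold the next thresholds at prescribed positions, except for the threshold at the penultimate step. The continuation value then contains a piecewise polynomial function whose breakpoints record subset sums.

Recovering subset sums from such a function is the device behind the hardness of computing volumes, due to Dyer and Frieze \cite{DyFr} and Khachiyan \cite{Kh}; see \cite{HKW} for its use in stochastic programming. In optimal stopping, Teng and Yang \cite{TeYa} proved \#P-hardness for the prophet secretary problem, where the distributions are part of the input. Robbins' problem has no data except $n$, so the hard instance has to be carried by observations which the optimal rule has itself rejected. That a threshold can stick at a past observation is noted in \cite[Remark 2.2]{GnCa}.

\paragraph{2.} A {\it history} is a finite multiset $h$ in $[0,1]$. Write $N_h(y)$ for the number of its points strictly below $y$, and use $+$ for the union of multisets. Let $V_r(h)$ be the least expected rank when the points of $h$ have been rejected and $r$ observations are still to come. Then
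\begin{equation}\label{bellman}
\begin{split}
V_1(h)&=1+\sum_{y\in h}(1-y),\\
V_{r+1}(h)&=\int_0^1\min\{1+N_h(y)+ry,\;V_r(h+y)\}\,dy,
\end{split}
\end{equation}
and $v_n=V_n(\varnothing)$. For $j<n$ define the {\it gap} between the costs of stopping and continuing at step $j$ as
$$\Gamma_j(x_1,\dots,x_j)=1+\#\{i<j:x_i<x_j\}+(n-j)x_j-V_{n-j}(\{x_1,\dots,x_j\}).$$
The rule $\tau_n$ accepts when the gap is negative and rejects when it is positive.

We compare $V_r(h)$ with $U_r(h)=\min_{\tau\leq r}\ex N_h(X_\tau)$, where the loss depends only on the value chosen from $r$ fresh observations. Here the recursion is scalar:
\begin{equation}\label{U}
U_1(h)=\sum_{y\in h}(1-y),\qquad U_{r+1}(h)=\int_0^1\min\{N_h(y),U_r(h)\}\,dy.
\end{equation}
Likewise, Moser's numbers $\mu_r=\min_{\tau\leq r}\ex X_\tau$ satisfy $\mu_1=1/2$ and $\mu_{r+1}=\mu_r-\mu_r^2/2$. Since $1/\mu_{r+1}-1/\mu_r=1/(2-\mu_r)\in[1/2,1]$, we have
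\begin{equation}\label{mu}
\frac1{r+1}\leq\mu_r\leq\frac2{r+3},\qquad \mu_r-\mu_{r+1}\geq\frac1{2(r+1)^2}.
\end{equation}
The next two propositions are elementary. Related comparisons for the Poisson model appear in \cite[Lemma 2 and Proposition 3]{GrSa}.

\begin{proposition}\label{compare} For histories $h,h'$ and $r\geq1$ the following hold.
\begin{itemize}
\item[\rm(a)] $U_r(h)+1\leq V_r(h+h')\leq U_r(h)+r+|h'|$.
\item[\rm(b)] $|U_r(h)-n\mu_r|\leq\sup_{0\leq y\leq1}|N_h(y)-ny|$.
\item[\rm(c)] Moving one point of $h$ by a distance $d$ changes each of $U_r(h)$ and $V_r(h)$ by at most $rd$.
\item[\rm(d)] If $N_h(y)\leq Ky$ for all $y\in[0,1]$, then $V_r(h)\leq3+2K/r$.
\end{itemize}
\end{proposition}
\begin{proof}
The quantity $V_r(h)$ is the minimum over $\tau\leq r$ of
$$\ex[1+N_h(X_\tau)+\#\{i\leq r:X_i<X_\tau\}].$$
Parts (a) and (b) follow by comparing the losses for each fixed $\tau$. So does (c), because $X_\tau$ has density at most $r$. For (d) use Moser's rule, which has deterministic thresholds. Given $\tau$ and $X_\tau=y$, every other observation is uniform on an interval with right endpoint $1$, hence is below $y$ with probability at most $y$. Therefore $V_r(h)\leq1+(r-1+K)\mu_r$, and \eqref{mu} applies.
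\end{proof}

Say that a rule makes a {\it mistake of size} $|\Gamma_j|$ if it reaches step $j<n$, and then either accepts with $\Gamma_j>0$ or rejects with $\Gamma_j<0$.

\begin{proposition}\label{regret}
The regret of any rule $\sigma$, possibly randomised, equals the expected sum of the sizes of its mistakes.
\end{proposition}
\begin{proof}
Let $W_j$ be the smaller of the two costs at step $j<n$, and let $W_n=R_n$. By \eqref{bellman}, $\ex W_1=v_n$, and the cost of continuing at step $j$ is the conditional mean of $W_{j+1}$. Let $\ell_j$ be the size of the mistake at step $j$, or zero if none is made. Then
$$\ex[W_j;\sigma\geq j]+\ex\ell_j=\ex[R_j;\sigma=j]+\ex[W_{j+1};\sigma\geq j+1].$$
Sum over $j<n$.
\end{proof}

\paragraph{3.} Throughout Sections 3--6, $m$ and $n$ are integers with
\begin{equation}\label{range}
m^{10}\leq n\leq2^m,
\end{equation}
and $m$ exceeds a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute. We put
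$$\Delta=1200m,\quad P=(m+1)\Delta,\quad \varepsilon=2^{-5m},\quad\eta=2^{-6m^2},\quad\delta=2^{-7m^2}.$$
The hard decision will be made at step $n-m$. The first $P$ steps are reserved for the clusters, and the steps in between are filled by a {\it background} $z=(z_j,\;P<j<n-m)$ with terms in $(0,1]$. Call $z$ {\it regular} if
\begin{itemize}
\item[(R1)] $|N_z(y)-ny|\leq n^{2/3}$ for $0\leq y\leq1$;
\item[(R2)] every closed interval of length $1/n$ contains at most $m$ terms;
\item[(R3)] $N_z(y)\leq100ny$ for $0\leq y\leq1$;
\item[(R4)] $\#\{i:P<i<j,\;z_i<z_j\}+(n-j)z_j\geq250n/(n-j)$ for every $j$.
\end{itemize}
For rational $z$ these conditions can be checked in polynomial time.

We shall need a deterministic background and a random one. For the latter, let $T_j$ be $4000/(n-j)$ rounded up to a multiple of $\delta$. Note that $T_j\leq1/2$.

\begin{proposition}\label{background}
The background $z_j=j/n$ is regular. If instead the $z_j$ are independent, with $z_j$ uniform on the multiples of $\delta$ in $(T_j,1]$, then $z$ is regular with probability at least $0.98$.
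\end{proposition}
\begin{proof}
For $z_j=j/n$ only (R4) needs comment. If $j\leq n/2$, its left side is at least $P/2\geq500$. If $j>n/2$, it is at least $j-P-1\geq n/3\geq250n/m$.

The random $z_j$ can be realised by rounding up $T_j+(1-T_j)\xi_j$, where the $\xi_j$ are independent and uniform on $[0,1]$. Hence $z_j\geq\xi_j$, and
\begin{equation}\label{cdf}
y-T_j-\delta\leq\prob(z_j<y)\leq y,\qquad 0\leq y\leq 1.
\end{equation}
It follows that $\ex N_z(y)=ny+O(m^2)$. Hoeffding's inequality at the points $y=i/n$, with monotonicity in between, shows that (R1) fails with probability $o(1)$ as $m\to\infty$. An interval $[i/n,(i+2)/n]$ contains on average at most $5$ terms, so (R2) fails with probability at most $n5^m/m!=o(1)$. The process $N_\xi(y)/y$ is a reverse martingale with mean at most $n$, and $N_z\leq N_\xi$. By Doob's inequality (R3) fails with probability at most $0.01$.

For (R4), consider the points $y_k=2^k\cdot32000/n$, $k\geq0$, that lie in $[0,1]$. At least $2n/5$ background indices satisfy $j\leq n/2$, and for them $T_j+\delta\leq3y_k/8$. By \eqref{cdf},
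$$\ex N_z(y_k)\geq ny_k/4=8000\cdot2^k.$$
The variance of $N_z(y_k)$ does not exceed its mean, so Chebyshev's inequality gives $\prob(N_z(y_k)<ny_k/8)\leq2^{-k}/2000$. Thus, outside an event of probability at most $0.001$,
$$N_z(y)\geq ny/16-2000\qquad(0\leq y\leq1).$$
Put $r=n-j$. A term smaller than $4000/r$ has index less than $j$ and is smaller than $z_j$. So the left side of (R4) is at least $N_z(4000/r)+4000\geq250n/r$.
\end{proof}

\paragraph{4.} Fix a regular rational background $z$. Let $I=\{2,\dots,m-1\}$, and let integers $a_r\in[1,2^m]$, $r\in I$, be given. We build a history $h$ of $n-m$ points, consisting of $z$, of $\Delta$ copies of each of the numbers $q,q',b_1,\dots,b_{m-1}$, and of one copy of $b_m$. Wherever these numbers are placed, (R1) and Proposition \ref{compare}(b) give
\begin{equation}\label{rough}
|N_h(y)-ny|\leq2n^{2/3},\qquad|U_r(h)-n\mu_r|\leq2n^{2/3}.
\end{equation}
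The intended order is
\begin{equation}\label{order}
q<b_m<b_{m-1}<\dots<b_1<3/5<q'.
\end{equation}
In this order the number of added points below $b_r$ is $p_r=(m-r)\Delta+1$ for $r<m$, and $p_m=\Delta$.

Start with a provisional history, in which $q=1/(3m)$, $q'=4/5$, and $b_r$ is a multiple of $1/n$ within $1/n$ of $\mu_r$. Let $u_r$ be the value of $U_r$ for this history. Put $d_1=\Delta$, $d_m=0$, and $d_r=\Delta/2$ for $r\in I$. By \eqref{mu} and \eqref{rough}, $u_r-p_r-d_r$ lies between $0$ and $N_z(1)$. So by (R2) there is a multiple $\beta_r$ of $1/n$ with
$$|N_z(\beta_r)+p_r+d_r-u_r|\leq m\qquad(1\leq r\leq m).$$
By (R1) and \eqref{rough}, $\beta_r=\mu_r+O(n^{-1/3})$. The final positions $b_r\in[\beta_r,\beta_r+1/n]$ are chosen as follows.

For $r\in I$ take
$$b_r=\beta_r+\varepsilon a_r.$$
Take $b_m$ at distance at least $n^{-2}$ from every term of $z$, which is possible by (R2). Take $b_1$ so that
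\begin{equation}\label{generic}
{\rm dist}\,(\kappa p-2b_1,\;n^{-1}{\mathbb Z})\geq n^{-3}
\end{equation}
in both of the following cases: $\kappa\in\{2,\dots,m\}$ and $p$ is $3/5$ or a term of $z$; $\kappa\in\{3,\dots,m\}$ and $p=b_1$. These are at most $nm$ conditions. Each excludes a fraction $2n^{-2}$ of the interval available for $b_1$, since multiplication by a nonzero integer preserves the uniform distribution modulo $1/n$. The excluded set is a union of polynomially many open intervals with rational endpoints, so a rational $b_1$ can be found in polynomial time.

As $n^{-1/3}=o(m^{-3})$, the order \eqref{order} follows from \eqref{mu}. Consequently
\begin{equation}\label{levels}
\begin{split}
|N_h(b_r)-(u_r-d_r)|&\leq2m\qquad(r\leq m),\\
|N_h(b_r+)-(u_r-d_r+\Delta)|&\leq2m\qquad(r<m).
\end{split}
\end{equation}
We have moved $O(m^2)$ points by $O(n^{-1/3})$ each. Proposition \ref{compare}(c) therefore shows that still $|U_r(h)-u_r|\leq1$ for $r\leq m$. Denote by $c_0$ the present value of $1+U_1(h)$, and put $\gamma=N_h(b_1+)$. Then $|c_0-\gamma|\leq2m+2$.

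Finally we let the two outer clusters move. For
\begin{equation}\label{box}
|s|\leq200,\qquad|c-\gamma|\leq2m,
\end{equation}
let $h=h(s,c)$ be the history with the chosen $b_r$ and with
$$q=\frac1{3m}-\frac s\Delta,\qquad q'=\frac45-\frac{c-c_0-s}\Delta.$$
Here $1/(6m)\leq q\leq1/(2m)$ and $0.7\leq q'\leq0.9$. So \eqref{order} and \eqref{levels} persist, and the restriction of $N_h$ to $[b_m,3/5]$ does not depend on $(s,c)$. The parametrisation is such that
\begin{equation}\label{c}
1+U_1(h(s,c))=c.
\end{equation}

Moving the lower cluster changes $U_r$, $r\leq m$, by at most $m|s|$. For $y>3/5$ we have $N_h(y)>U_r(h)$ by \eqref{rough}. Hence in \eqref{U} the position of the upper cluster affects $U_{r+1}$ only through $U_r$, and by induction moving this cluster changes $U_r$ by no more than it changes $U_1$, that is, by at most $|c-c_0-s|$. Altogether,
\begin{equation}\label{drift}
|U_r(h(s,c))-u_r|\leq5m+(m+1)|s|\leq206m\qquad(r\leq m).
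\end{equation}

Arrange $h(s,c)$ in a sequence $x(s,c)$: first the $P$ points of the clusters in a fixed order, then the background, and last $b_m$. Write $\Gamma(s,c)$ for its gap at step $n-m$. Define
\begin{equation}\label{G}
G(c)=\int_{b_1}^{3/5}\!\int_{\prod_{r\in I}[b_r,1]}
\Big(c-N_h(t)-2t+\sum_{r\in I}\big(1_{\{y_r\geq t\}}-y_r\big)\Big)_+\,dy\,dt.
\end{equation}
This function does not involve $s$.

\begin{proposition}\label{gap}
On the rectangle \eqref{box},
$$\Gamma(s,c)=G(c)+L(c)-\lambda s,$$
where $L$ is affine and $m/16\leq\lambda\leq m$. For each $c$ the root $s^*(c)=(G(c)+L(c))/\lambda$ satisfies $|s^*(c)|\leq128$. The numbers $b_r,\gamma,c_0,\lambda$ and the coefficients of $L$ are rational, and are computable in time polynomial in $n$ and the bit length of $z$.
\end{proposition}
\begin{proof}
Suppose $h=h(s,c)$ has been rejected. Consider a later observation $y$ after which $r$ observations remain, $1\leq r<m$. Whatever the $m-1-r$ intervening observations are, the cost of stopping lies in $[N_h(y)+1,N_h(y)+m]$. By Proposition \ref{compare}(a) the cost of continuing lies in $[U_r(h)+1,U_r(h)+m]$. In view of \eqref{drift}, the gap differs from $N_h(y)-u_r$ by at most $207m$.

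For $r\in I$, \eqref{levels} shows that $N_h(y)-u_r\leq-598m$ if $y<b_r$, and that $N_h(y)-u_r\geq598m$ if $y>b_r$. Hence the optimal threshold is exactly $b_r$. For $r=1$ it is optimal to accept if $y<b_1$, by \eqref{levels}, and to reject if $y>3/5$, by \eqref{rough}.

Let $\Lambda$ be the expected rank, after $h$, of the rule with the successive thresholds $b_{m-1},\dots,b_1$ and $b_0:=1$. This rule can err only at the penultimate step, by rejecting a value $t\in(b_1,3/5)$. That step is reached when the preceding observations satisfy $y_r>b_r$, $r\in I$. By \eqref{bellman} and \eqref{c}, the costs of continuing and of stopping there are
$$c+\sum_{r\in I}(1-y_r)+1-t\qquad{\rm and}\qquad1+N_h(t)+\sum_{r\in I}1_{\{y_r<t\}}+t.$$
The positive part of their difference is the integrand in \eqref{G}. Thus
$$V_m(h)=\Lambda-G(c).$$

With $\pi_r=\prod_{r<i<m}(1-b_i)$ we have
$$\Lambda=\sum_{r=0}^{m-1}\pi_r\int_0^{b_r}\Big(1+N_h(y)+ry+\sum_{r<i<m}\frac{(y-b_i)_+}{1-b_i}\Big)dy.$$
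The two movable clusters contribute $\Delta\sum_{r=0}^{m-1}\pi_r(b_r-q)+\Delta\pi_0(1-q')$, and the rest is constant. So $\Lambda=\Lambda(s,c)$ is affine, with slope $\lambda=\sum_{r=1}^{m-1}\pi_r$ in $s$. For $r\geq m/2$ we have $b_r\leq4/m$ by \eqref{mu}. Hence $\pi_r\geq1/2$ for $r\geq m-1-m/8$, which yields $m/16\leq\lambda\leq m$. The formula for $\Gamma$ follows with
$$L(c)=1+N_h(b_m)+mb_m-\Lambda(0,c).$$

Both $1+mb_m$ and $V_m(h)-U_m(h)$ lie in $[1,m]$. So \eqref{levels} and \eqref{drift} give $|\Gamma(0,c)|\leq m+2m+5m$, whence $|s^*(c)|\leq128$.

As to computation, the $\mu_r$ are needed only approximately and come from their recursion with rounding. Each step of \eqref{U} applies to $U_r$ an affine map whose coefficients have polynomial bit length, so the $u_r$ are computable exactly. The remaining quantities are given by the finite searches and explicit sums above.
\end{proof}

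We must also know that the optimal rule reaches step $n-m$. By a {\it perturbation} of $x(s,c)$ we mean a sequence obtained by moving every term by at most $\delta$, while keeping all strict inequalities between background terms.

\begin{proposition}\label{reach}
For every perturbation of $x(s,c)$,
$$\Gamma_j\geq1\quad(j<n-m),\qquad|\Gamma_{n-m}-\Gamma(s,c)|\leq\eta/2.$$
\end{proposition}
\begin{proof}
Consider first $x(s,c)$ itself. The $P+1$ added points are at least $1/(6m)$, so (R3) implies $N_h(y)\leq101ny$. The same bound holds for any initial segment of the sequence. By Proposition \ref{compare}(d), continuing at step $j$ costs at most $205n/(n-j)$. Stopping at step $j<n-m$ costs at least $250n/(n-j)$. For background terms this is (R4), and for $j\leq P$ it follows from $(n-j)x_j\geq n/(12m)\geq500$.

A perturbation lowers these bounds on the cost of stopping by at most $n\delta$. By Proposition \ref{compare}(c) it changes every cost of continuing by at most $n^2\delta$. It leaves the relative rank of $b_m$ unchanged, because $b_m$ is at distance at least $n^{-2}$ from all other terms. Both claims now follow from $2n^2\delta\leq\eta/2$.
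\end{proof}

\paragraph{5.} We turn to the breakpoints of $G$. For $A\subset I$ write $a(A)=\sum_{r\in A}a_r$, and define $b(A)$ and $\beta(A)$ in the same way. For integers $0\leq i\leq nm$ and $0\leq w\leq m2^m$ let
$$c_{i,w}=\gamma+2b_1+\frac in+\varepsilon w,\qquad
S_{i,w}=\sum_{A\subset I:\ \beta(A)=i/n,\ a(A)=w}(-1)^{|A|}.$$
The intervals $[c_{i,w}-\varepsilon,c_{i,w}+\varepsilon]$ lie within the range allowed for $c$ in \eqref{box}.

\begin{proposition}\label{knots}
The function $G$ is piecewise polynomial. It is a polynomial of degree at most $m$ on each of the intervals $[c_{i,w}-\varepsilon,c_{i,w}]$ and $[c_{i,w},c_{i,w}+\varepsilon]$, and
$$G^{(m)}(c_{i,w}+)-G^{(m)}(c_{i,w}-)=\tfrac12(-1)^mS_{i,w}.$$
\end{proposition}
\begin{proof}
If $F'=f$ and $b_r<t<1$, then for any real $e$
$$\int_{b_r}^1f(e+1_{\{y\geq t\}}-y)\,dy=F(e-b_r)-F(e-t)+F(e+1-t)-F(e).$$
Apply this to the $m-2$ inner integrations in \eqref{G}. The result is
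$$\frac1{(m-1)!}\sum(-1)^{|B|+|D|}\big(c-N_h(t)-b(A)+|C|-\kappa t\big)_+^{m-1},$$
where $(A,B,C,D)$ runs over ordered partitions of $I$ into four possibly empty sets, and $\kappa=2+|B|+|C|\leq m$.

The terms of $z$ cut $(b_1,3/5)$ into intervals $(p,p')$, on each of which $N_h$ is a constant integer. On such an interval use
$$\frac1{(m-1)!}\int_p^{p'}(e-\kappa t)_+^{m-1}dt=\frac{(e-\kappa p)_+^m-(e-\kappa p')_+^m}{\kappa\,m!}.$$
It follows that $G$ is a linear combination of functions $(c-\theta)_+^m$, with
$$\theta\in{\mathbb Z}+b(A)+\kappa p,$$
where $p$ is $b_1$, $3/5$ or a term of $z$. The point $b_1$ occurs only as the left endpoint of the first interval, on which $N_h=\gamma$. Also, $\kappa=2$ means that $B=C=\varnothing$. So the terms with $p=b_1$ and $\kappa=2$ add up to
\begin{equation}\label{principal}
\frac1{2\,m!}\sum_{A\subset I}(-1)^{m-|A|}\big(c-\gamma-2b_1-\beta(A)-\varepsilon a(A)\big)_+^m.
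\end{equation}

For every other term, \eqref{generic} and \eqref{range} give
$$|\theta-c_{i,w}|\geq n^{-3}-\varepsilon|a(A)-w|\geq2^{-3m}-m2^{-4m}>\varepsilon.$$
For a term of \eqref{principal} we have $\theta-c_{i,w}=(\beta(A)-i/n)+\varepsilon(a(A)-w)$. The first summand is a multiple of $1/n$. The second is a multiple of $\varepsilon$, of absolute value less than $1/(2n)$. So either both vanish, or $|\theta-c_{i,w}|\geq\varepsilon$. The terms for which both vanish produce the stated jump.
\end{proof}

\begin{corollary}\label{arcs}
Let $n$ be large and $m=\lfloor n^{1/10}\rfloor$. There is an affine two-parameter family of sequences of length $n-m$, with repeated terms, on which $\tau_n$ does not stop before step $n-m$, and on which the boundary between acceptance and rejection at that step is the graph of a piecewise polynomial function with at least $2^{m-2}$ breakpoints.
\end{corollary}
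\begin{proof}
Take $z_j=j/n$ and $a_r=2^r$. By Propositions \ref{gap} and \ref{reach}, the boundary in the family $x(s,c)$ is the graph of $s^*$. The $2^{m-2}$ sums $a(A)$ are distinct, so by Proposition \ref{knots} each $A\subset I$ gives its own jump of $G^{(m)}$.
\end{proof}

\paragraph{6.} We now recover the jumps from decisions. A {\it query} is a rational pair $(s,c)$ satisfying \eqref{box}. The answer `accept' is called {\it valid} if $\Gamma(s,c)<\eta$, and the answer `reject' is valid if $\Gamma(s,c)>-\eta$. By Proposition \ref{reach}, a rule which is run on a perturbation of $x(s,c)$, and makes no mistake of size at least $\eta/2$, reaches step $n-m$ and gives a valid answer there.

\begin{proposition}\label{extract}
Given a regular rational background and integers $a_r,w\in[1,2^m]$, the signed count
$$S=\sum_{A\subset I:\ a(A)=w}(-1)^{|A|}$$
can be computed from valid answers to $O(nm^4)$ adaptively chosen queries, in time polynomial in $n$ and the bit length of $z$.
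\end{proposition}
\begin{proof}
Fix $c$. Since $\Gamma(s,c)=\lambda(s^*(c)-s)$, a valid `accept' implies $s^*(c)<s+\eta/\lambda$, and a valid `reject' implies $s^*(c)>s-\eta/\lambda$. Bisect $[-200,200]$ according to the answers. The root always stays within $\eta/\lambda$ of the current interval. After $O(m^2)$ queries it is known within $2\eta/\lambda$, so $G(c)=\lambda s^*(c)-L(c)$ is known within $2\eta$.

Do this at the points $c=c_{i,w}+k\varepsilon/m$, for integers $|k|\leq m$. By Proposition \ref{knots}, the $m$th difference quotients with step $\varepsilon/m$ on the two sides of $c_{i,w}$ equal the one-sided $m$th derivatives of $G$. Our approximations give each of them with error at most
$$2\eta\,(2m/\varepsilon)^m=2(2m)^m2^{-m^2}<1/10.$$
Rounding therefore determines the integer $S_{i,w}$. Finally, $S=\sum_{i=0}^{nm}S_{i,w}$.
\end{proof}

A rule with small regret may err on any particular sequence. To use it, we draw the sequences from a distribution whose density is not too large. The random background makes this possible, as only $O(m^2)$ of the observations have to be placed precisely.

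\begin{proposition}\label{robust}
There is a randomised algorithm with the following property. Given integers $a_r,w\in[1,2^m]$, and a rule for $n$ observations which reads their binary digits and has regret at most $2^{-9000m^4}$, it computes $S$ with probability at least $0.9$. It runs the rule $O(nm^4)$ times, and otherwise takes time polynomial in $n$.
\end{proposition}
\begin{proof}
Draw the random background of Proposition \ref{background} once, by rejection sampling with at most $n$ attempts for each term. Give up if the sampling fails or $z$ is not regular. This has probability at most $0.02+o(1)$. Otherwise follow Proposition \ref{extract}.

To answer a query, round each term of $x(s,c)$ up to a multiple of $\delta$, which leaves the background unchanged. Subtract from each term a fresh independent uniform $[0,\delta)$ variable. The resulting sequence $Y$ is a perturbation of $x(s,c)$. Run the rule on $Y$ with fresh coins, and answer `accept' if and only if it stops at step $n-m$. Beyond the first $7m^2$ places, the digits of each $Y_j$ are independent fair bits, so they can be supplied when the rule asks for them.

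Consider the unconditional law of $Y$ in any one query, a subprobability law since the algorithm may have given up. The law of its background coordinates is dominated by the product of the uniform distributions on $(T_j,1]$, whose density is at most
$$\prod_j(1-T_j)^{-1}\leq\exp\Big(2\sum_jT_j\Big)\leq2n^{8000}.$$
Given $z$, all earlier runs, and the background coordinates of $Y$, the other $P+1$ coordinates are uniform on a cube of side $\delta$. Thus, although the queries are adaptive, $Y$ has density at most
$$H=2n^{8000}\delta^{-(P+1)}=2^{8400m^4+O(m^3)}$$
with respect to Lebesgue measure on $[0,1]^{n-m}$.

Let $f(y)$ be the probability, over its own coins, that the rule makes a mistake of size at least $\eta/2$ when run on $y\in[0,1]^{n-m}$. Proposition \ref{regret} and Markov's inequality give
$$\int f(y)\,dy\leq(2/\eta)\,2^{-9000m^4}.$$
Hence the probability that some answer is not valid is at most
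$$O(nm^4)\,H\,(2/\eta)\,2^{-9000m^4}=o(1).\qedhere$$
\end{proof}

\paragraph{7.} It remains to choose $m$ and $n$.

\begin{proof}[Proof of Theorem \ref{main}]
Take a 3-CNF formula whose variables and clauses number $k$ in total. The standard reduction \cite[Section 34.5.5]{CLRS} produces positive integers $e_1,\dots,e_l$ and $e$, with $l\leq2k$ and $O(k)$ bits each, such that the sets of indices with $\sum e_j=e$ correspond bijectively to the satisfying assignments.

Fix $i\in\{1,\dots,l\}$ and let $w=(l+1)e+i$. Take for $l$ of the weights $a_r$ the numbers $(l+1)e_j+1$, and let all other weights be $w+1$. For a suitable $m=O(k)$, exceeding the absolute constant of Section 3, there are enough indices in $I$, and $w$ and all weights lie in $[1,2^m]$. Reduction modulo $l+1$ shows that the sets with $a(A)=w$ are exactly the solutions of cardinality $i$. So $(-1)^iS$ is the number of these solutions, and $l$ signed counts determine the number of satisfying assignments.

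(i) Take $n=m^{10}$ and $z_j=j/n$. To answer a query, perturb the cluster points of $x(s,c)$ so that all terms are distinct rationals, append $m$ further distinct values, and ask whether $\tau_n=n-m$. The optimal rule makes no mistakes, however it resolves ties, so the answers are valid. Proposition \ref{extract} completes the reduction.

(ii) Take $n=m^d$ for a fixed integer $d\geq10$ with $d\alpha>4$. For large $m$, \eqref{range} holds and $\rho_n\leq2^{-9000m^4}$. Apply Proposition \ref{robust} to each signed count, repeating it independently and taking the majority answer. This counts satisfying assignments in randomised polynomial time, with exponentially small probability of error. Hence ${\rm P}^{\sP}\subset{\rm BPP}$, and the reverse inclusion always holds. If the rule consults a table, the same algorithm uses that table as advice. After enough repetitions some fixed choice of the random bits is correct for all formulas of a given length, and it can be added to the advice. This gives ${\rm P}^{\sP}\subset{\rm P/poly}$.

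(iii) If the conclusion fails for some rule, then $\log(1/\rho_n)/(\log n)^4\to\infty$. Fix any integer $d\geq1$ and take $n=2^{\lceil m/d\rceil}$. Again \eqref{range} holds and $\rho_n\leq2^{-9000m^4}$ for large $m$. The algorithm of part (ii) now runs in time $n^{O(1)}=2^{O(1+k/d)}$ for large $k$, where the implied constant does not depend on $d$. Thus for every $a>0$ satisfiability can be decided with bounded error in time $O(2^{ak})$, with $k$ counting both variables and clauses. The sparsification lemma \cite{IPZ} states that, for each $a'>0$, a 3-CNF formula in $\nu$ variables can be written in time $2^{a'\nu}\nu^{O(1)}$ as a disjunction of at most $2^{a'\nu}$ formulas in 3-CNF on the same variables, each with $O_{a'}(\nu)$ clauses. Choosing first $a'$ and then $a$ small contradicts the randomised exponential time hypothesis.
\end{proof}

We conclude by showing that unconditional lower bounds of this kind would separate P from PSPACE.

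\begin{proposition}\label{space}
If ${\rm P}={\rm PSPACE}$, then for every positive integer $k$ there is a deterministic polynomial-time rule with regret $O(2^{-n^k})$.
\end{proposition}
\begin{proof}
In the problem with $n$ observations, the integrand in \eqref{bellman} is the minimum of two monotone functions of $y$ with values in $[1,n]$. Its total variation is thus at most $2n$. Replace every integral by the Riemann sum over the multiples of $2^{-B}$ in $[0,1)$. The accumulated error in $V_r(h)$ is at most $2n^22^{-B}$. For $h$ on this grid the recursion can be evaluated depth first in space polynomial in $n$ and $B$, hence by assumption in polynomial time.

Let the rule truncate the observations to $B$ digits and act on the sign of the gap computed in this way. Two observations share their first $B$ digits with probability at most $n^22^{-B}$. If none do, Proposition \ref{compare}(c) shows that all gaps are computed with error $O(n^22^{-B})$. Since always $|\Gamma_j|\leq n$, Proposition \ref{regret} bounds the regret by $O(n^42^{-B})$. Take $B=n^k+4n$.
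\end{proof}

\end{document}
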